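# Decidability and undecidability in saddle point dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holding and Lestas showed that the subgradient dynamics of a concave-convex function with a saddle point approach solutions of an explicit linear ODE, and they deduced several convergence criteria. We determine how far such criteria can be taken. We construct a single concave quadratic program, with rational data and linear constraints, for which no algorithm can decide whether the trajectory from a given rational initial condition converges. This remains true under the promise that all initial conditions within a fixed distance behave alike. For rational quadratic concave-convex functions on rational polyhedra with a saddle point, convergence of one trajectory is $\Pi^0_1$-complete, whereas convergence of all trajectories is decidable in polynomial time. Finally, for multi-path congestion control with weighted $\log(1+x)$ utilities, it is coNP-complete to decide global convergence for all positive link capacities.

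## I. Introduction

In [1], [2] Holding and Lestas described the limiting behaviour of saddle point dynamics without assuming strict concavity. When the dynamics are projected onto a convex set and have an equilibrium, every trajectory approaches a solution of a linear ODE on one face of the set. That solution is either a saddle point or an undamped oscillation. The distinction matters in applications such as congestion control [4], [5], where an oscillation means that traffic moves between routes forever.

Conditions that exclude oscillations go back to Arrow, Hurwicz and Uzawa [3]. They were developed in [5]–[7] under various strictness assumptions, in [8] for augmented Lagrangians, and in [9] with exponential rates. The criteria of [2] need no strictness. They ask instead for a test on every face that contains a saddle point, or for the absence of trajectories of a certain linear form. For multi-path routing with a strictly positive saddle point, they reduce to an eigenvector condition on the network. One may therefore hope for an effective description of the initial conditions, and of the networks, that give convergence.

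Obstructions of a computational kind are known for other piecewise linear systems. Reachability is undecidable for piecewise constant vector fields [10]. Stability is undecidable for saturated linear maps [11] and for the Skorokhod problem with oblique reflection [12], the latter being the closest earlier result to ours. Replicator dynamics in general matrix games can simulate Turing machines [13], and robust stability of interval matrices is NP-hard [14]. None of these results concerns concave-convex subgradient dynamics. Those are far more rigid, since trajectories never move apart and all limiting motions are linear.

The aim of this paper is to show that this rigidity makes global convergence easy to decide for quadratic problems, but does not help with individual trajectories. Our main result is that the classical primal-dual dynamics of one concave quadratic program have an undecidable region of convergence, even when only balls of a fixed radius are tested. We also show that, unless P = NP, no efficiently checkable condition characterizes the routing networks that converge for all capacities.

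The construction uses three known ideas: simulation of counter machines, as in [12]; running a computation at a shrinking scale, as in [11]; and the self-dual quadratic program of a monotone complementarity problem [15]. Two difficulties are specific to our setting. Concavity forces any undamped oscillator to act back on whatever excites it. Moreover, an open set of initial conditions must be brought exactly onto the states from which the simulation works.

Section II collects preliminaries and Section III formulates the problems. The main results are in Section IV and the application to routing is in Section V. Proofs are given in Appendices A and B.

## II. Preliminaries

### A. Convex analysis

We write $T_K(z)$ and $N_K(z)$ for the tangent and normal cones of a closed convex set $K$. The projection onto a closed convex set $X$ is $P_X$, and $\mathbf 1$ is a vector of ones. For $z\ge0$, the expression $[b]^+_z$ equals $b$ if $z>0$ and $\max(b,0)$ if $z=0$. It is applied to vectors componentwise.

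Let $K=K_x\times K_y$ be closed and convex, and let $\varphi\in C^2$ be concave in $x$ and convex in $y$. Saddle points are always taken relative to $K$, and their set is denoted by $\bar{\mathcal S}$. With $f=(\varphi_x,-\varphi_y)$, they are the points $z\in K$ at which $f(z)\in N_K(z)$.

### B. Dynamical systems

The *subgradient method* on $K$ is
$$\dot z=f(z)-P_{N_K(z)}f(z).\tag{1}$$
Its trajectories are the locally Lipschitz curves in $K$ that satisfy
$$f(z(t))-\dot z(t)\in N_K(z(t))\quad\text{for almost all }t.\tag{2}$$
There is exactly one trajectory from each initial condition, and the distance between two trajectories is non-increasing [16], [17]. Existence and uniqueness also hold for any affine $f$ with $-f$ monotone, even after adding a locally Lipschitz function of time.

A trajectory *converges* if it tends to a saddle point. The method is *globally convergent* if every trajectory converges. The union of the $\omega$-limit sets of all trajectories is denoted by $\Omega$.

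We will use Skorokhod's formula: the solution of $\dot p=[b(t)]^+_p$ with $p(0)=0$ is
$$p(t)=\max_{0\le s\le t}\int_s^t b.\tag{3}$$
In particular $p$ is non-decreasing as a function of the input $b$.

### C. Computation

A *counter machine* has finitely many states and finitely many non-negative integer counters. An instruction either increments a counter, or branches according to whether a counter is zero and decrements it if it is not. For every recursively enumerable set $\mathcal H$ of positive integers there is such a machine which, started with $n$ in its first counter and zero in the others, halts exactly when $n\in\mathcal H$ [18].

A problem is in $\Pi^0_1$ if its negative instances can be recognized by an algorithm, which need not stop on positive instances. Non-halting is $\Pi^0_1$-complete and hence undecidable.

## III. Problem formulation

A *rational instance* consists of a quadratic concave-convex $\varphi$ and polyhedra $K_x,K_y$, all with rational data, such that $\bar{\mathcal S}\neq\emptyset$. For quadratic $\varphi$ we write
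$$f(z)=Mz+q,\qquad D=-(M+M^T)\succeq0.$$

**Problem 1.** Given a rational instance and a rational $z(0)\in K$, decide whether $z(t)$ converges.

**Problem 2.** Given a rational instance, decide whether (1) is globally convergent.

The contributions of the paper are as follows.

- Problem 1 is undecidable for one fixed concave quadratic program, robustly with respect to the initial condition. In general it is $\Pi^0_1$-complete.
- Problem 2 is solvable in polynomial time, although the face-by-face sufficient condition of [2] is coNP-hard to check.
- Global convergence of multi-path congestion control for all positive capacities is coNP-complete, for the utilities specified in Section V.

## IV. Main results

We first recall the result of [2] on which we build. Section IV-B treats individual trajectories and Section IV-C treats global convergence.

### A. Limiting solutions

**Theorem 1** (Holding and Lestas [2, Section IV and Appendix A]). *Suppose $\bar{\mathcal S}\ne\emptyset$. Let $F$ be the smallest face of $K$ containing $\bar{\mathcal S}$, and let $V$ be the linear space parallel to its affine hull. Every trajectory of (1) approaches a trajectory in $\Omega$. Each trajectory in $\Omega$ is defined for all real $t$, stays in $F$, keeps a constant distance from each saddle point, and solves $\dot z=P_Vf(z)$.*

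The isometric structure of limit sets of contraction semigroups goes back to Dafermos and Slemrod [19]. What we need from [2] is the location of $\Omega$ in the face $F$.

### B. Convergence of individual trajectories

Consider a concave quadratic program and its Lagrangian,
$$\max\{U(x):x\ge0,\ Bx\le b\},\qquad \varphi(x,y)=U(x)+y^T(b-Bx).\tag{4}$$
On the non-negative orthant $K$, the subgradient method is the system of [3],
$$\dot x=[\nabla U(x)-B^Ty]_x^+,\qquad \dot y=[Bx-b]^+_y.\tag{5}$$

**Theorem 2.** *Let $\mathcal H$ be a recursively enumerable set of positive integers. There are a concave quadratic program (4) with rational data, a saddle point $\bar z$, a number $\varepsilon>0$, and a computable sequence of rational points $z_n\in K$ with the following property. For every $n\ge1$ and every trajectory of (5) with $|z(0)-z_n|\le\varepsilon$:*

*(i) if $n\notin\mathcal H$, then $z(t)\to\bar z$ exponentially;*

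*(ii) if $n\in\mathcal H$, then $z(t)$ approaches a non-constant $2\pi$-periodic trajectory.*

The proof is given in Appendices A-B to A-D. The next result, proved in Appendix A-F, shows that this degree of undecidability is the largest possible.

**Corollary 3.** *Problem 1 is $\Pi^0_1$-complete. It is already $\Pi^0_1$-hard for one fixed program (4).*

*Remark 4.* Consider any sound method of proving convergence from a set of initial conditions whose certificates can be enumerated and checked. Sum-of-squares Lyapunov and barrier functions with rational coefficients are an example. If $\mathcal H$ is undecidable, the method fails on infinitely many of the balls in case (i). Otherwise the complement of $\mathcal H$ would be recursively enumerable.

*Remark 5.* The robustness in Theorem 2 concerns the initial condition only; the data of the program are exact. The oscillation in case (ii) is small when the simulated computation is long. The objective is not strictly concave, as strict concavity would force convergence [3], [6].

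### C. Global convergence

Let $\varphi$ be quadratic, $K$ polyhedral and $\bar z\in\bar{\mathcal S}$. Put $T=T_K(\bar z)$ and define
$$V=T\cap(-T),\qquad \mathcal C=\{\zeta\in T:\zeta^Tf(\bar z)=0\},\qquad Y=\operatorname{span}\mathcal C,$$
$$J=P_YM,\qquad \mathcal L=\{v:J^kv\in V\cap\ker D\text{ for all }k\ge0\}.\tag{6}$$
Note that $V\subseteq Y$. If $\bar z\in\operatorname{relint}\bar{\mathcal S}$, then $\bar z\in\operatorname{relint}F$, so $V$ is the space in Theorem 1.

**Theorem 6.** *Let $\varphi$ be quadratic and concave-convex, $K$ polyhedral, and $\bar z\in\operatorname{relint}\bar{\mathcal S}$. Then (1) is globally convergent if and only if $J\mathcal L=\{0\}$. Problem 2 is solvable in polynomial time.*

The proof is in Appendix A-E.

*Example 7.* The first example of [2] has $\varphi=-\frac12x_1^2+(x_1+x_2)y$ on $\{x_1\ge a\}$. For every $a\ge0$ the space $V$ is $\{x_1=0\}$. If $a>0$, then $Y=\mathcal L=V$ and $J$ generates a rotation on it. If $a=0$, then $Y=\mathbb R^3$ and $\mathcal L=\{0\}$. The space $Y$ thus accounts for the bifurcation observed there.

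It is also shown in [2] that global convergence follows if it holds on the affine hull of every face containing a saddle point. This hypothesis is harder to check than the conclusion, unless P = NP.

**Proposition 8.** *Checking this hypothesis for rational instances is coNP-hard, even when $K=\mathbb R^2\times\mathbb R^m_+$.*

The proof is also in Appendix A-E.

## V. Application: multi-path congestion control

### A. Problem formulation

We use the model of [2]. Each route belongs to one source and uses at least one link. Let $A$ be the link-route incidence matrix and $H$ the source-route incidence matrix. Source $i$ has utility $U_i(X)=w_i\log(1+X)$, with a rational weight $w_i>0$. For capacities $C>0$, the flows $x$ and link prices $y$ follow
$$\dot x=[H^TU'(Hx)-A^Ty]^+_x,\qquad \dot y=[Ax-C]^+_y.\tag{7}$$
This is (1) on the orthant, with $\varphi=\sum_iU_i((Hx)_i)+y^T(C-Ax)$. A saddle point exists, since the feasible flows form a non-empty polytope.

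### B. Instability

Suppose there is a saddle point with all flows and prices positive. By [2], the system (7) is then globally convergent exactly when no eigenvector of $A^TA$ with a positive eigenvalue lies in $\ker H$. This test is efficient and does not involve $C$. Once unsaturated links are allowed, convergence for all $C$ becomes hard to decide.

**Theorem 9.** *Given $A$, $H$ and the weights, it is coNP-complete to decide whether (7) is globally convergent for every $C>0$. Hardness holds even when the routes are simple paths in a directed graph, one source has two routes, every other source has one, and all weights are $1$ or $2$.*

The proof is in Appendix B.

## VI. Conclusion

For rational quadratic problems on polyhedra, the description of the limiting solutions in [2] leads to a polynomial-time test for global convergence. It cannot be refined to an algorithm that identifies the convergent trajectories, even for one concave program and balls of initial conditions of a fixed radius. In multi-path routing, a guarantee for all capacities is coNP-complete to decide. We have not settled whether convergence of an individual trajectory is decidable for linear programs, or for the routing dynamics (7).

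## Appendix A. Proofs of the main results

### A. Outline of the proofs

Theorem 2 is proved in three stages. In Section A-B a counter machine is rewritten as two groups of registers that update each other in turn. In Section A-C the updates are carried out exactly by pulses of a damped projected linear system, and one special pulse drives an undamped oscillator. In Section A-D this system is placed on the diagonal of a primal-dual system. Further variables supply the input and move nearby initial conditions onto that diagonal.

Sections A-E and A-F use Theorem 1 to prove the remaining results of Section IV.

### B. A register system

Let $I$ be the disjoint union of finite sets $I_0$ and $I_1$, with distinguished elements $\tau\in I_0$ and $h\in I_1$. Let $W$ be an integer matrix indexed by $I$. We require that column $h$ be zero, and that $W_{ij}=0$ whenever $i$ and $j$ are in the same class.

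The *run on input $n$* is defined by
$$R^0=0,\qquad R^{k+1}=\max(0,R^k+W\chi^k).\tag{8}$$
Here $\chi^k_j=1$ if $j\in I_{k\bmod2}$ and $R_j^k=0$, and $\chi^k_j=0$ otherwise, with the single exception that $\chi^k_\tau=0$ for $k<2n$. We say that $j$ *fires* at step $k$ if $\chi^k_j=1$.

**Lemma 10.** *The data $I,W,\tau,h$ can be chosen so that $h$ fires at some step if and only if $n\in\mathcal H$.*

*Proof.* Take a counter machine for $\mathcal H$. Describe it by transitions between states, each with a counter increment and a guard. A guard is either trivial or says that some counter is zero, or that it is positive. Exactly one transition is enabled in each non-halting configuration, and none in the halting state. By inserting states, we may assume that no transition joins a state to itself.

Add a timer that runs during machine steps $0,\dots,n-1$, and two states $q_0,q_0'$. The new machine starts in $q_0$ with all counters zero. While the timer runs, it alternates between $q_0$ and $q_0'$ and increments the first counter. It then moves to the old initial state. It halts exactly when $n\in\mathcal H$.

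Let $I_0$ contain $\tau$, the counters, and a flag $s_q$ for each state $q\ne q_0$. Let $I_1$ contain $h$ and a flag $b_e$ for each transition $e$. Add one dummy index to each class. The rows of $W$ for $\tau$ and the dummies are zero. A dummy therefore fires at every step of its parity and supplies the constant $1$. Hence any integer affine function of the zero tests of one class can be added to a register of the other class.

Machine step $l$ will correspond to $k=2l$ and $k=2l+1$. At $k=2l$, the entry $\chi^k_\tau$ indicates that the timer has expired. The indicator of a state $q\neq q_0$ is the indicator of $s_q>0$, and that of $q_0$ is one minus the sum of these. Choose $W$ to perform the following updates.

- At even steps, add $2\sigma_e+2\Gamma_e-3$ to $b_e$, where $\sigma_e$ and $\Gamma_e$ are the indicators of the starting state and the guard of $e$. Add $-1$ to register $h$ in the halting state, and $+1$ in any other state.
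- At odd steps, for each $e$ with $b_e>0$, apply its counter increment, subtract $1$ from the flag of its starting state, and add $1$ to the flag of its target. Changes to the absent flag of $q_0$ are omitted.

The increment of $b_e$ is $1$ if $e$ is enabled and at most $-1$ otherwise. No transition is enabled at two consecutive machine steps. By induction, after step $2l$ each $b_e$ is the indicator that $e$ is enabled at machine step $l$. After step $2l+1$, the registers in $I_0$ hold the next configuration.

If the machine never halts, register $h$ is positive at every odd step. If it halts, register $h$ eventually decreases to zero, and $h$ fires. ∎

### C. Simulation by pulses

Let $\kappa(t)=\rho\sin(t-\psi)-\beta$. Let $\mathsf P$ solve $\dot{\mathsf P}=[\kappa]^+_{\mathsf P}$ on $[0,\pi]$ with $\mathsf P(0)=0$, and put $\alpha=\int_0^\pi\mathsf P$.

**Lemma 11.** *There are a bounded neighbourhood $\mathcal U$ of $(4,5,0)$ and a positive integer $\gamma$ such that, for $(\beta,\rho,\psi)\in\mathcal U$,*
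$$\kappa\le2,\qquad \kappa<0\text{ on }[0,\tfrac34]\cup[\pi,2\pi],\qquad \mathsf P(\pi)=0,\qquad \gamma\alpha\ge2.$$

*Proof.* At $(4,5,0)$ we have $\max\kappa=1$. Within $[0,2\pi]$, the function $\kappa$ is positive exactly on $(t_0,\pi-t_0)$, where $t_0=\arcsin\frac45\in(\frac34,\frac\pi3)$. Moreover
$$\int_{t_0}^\pi\kappa=8-4(\pi-t_0)<0.$$
So $\mathsf P$ becomes positive after $t_0$ and returns to zero before $\pi$. The two zeros of $\kappa$ are simple, so the strict inequalities persist for nearby parameters. By (3), $\alpha$ is continuous in the parameters, and hence bounded away from zero nearby. ∎

Let $\mathbf a=\frac13(1,2,2)$, a unit vector, and define $Qo=\mathbf a\times o$ on $\mathbb R^3$. Then $e^{tQ}$ is the rotation by angle $t$ about $\mathbf a$. The vector $e^{tQ}\mathbf 1$ is the sum of $\frac53\mathbf a$ and a rotating vector of length $\sqrt2/3$. Since $\frac59>\frac{\sqrt2}3$,
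$$e^{tQ}\mathbf 1>0\quad\text{for all }t.\tag{9}$$

Write $\xi=(p,r,o)\in\mathbb R_+^I\times\mathbb R_+^I\times\mathbb R^3_+$ and $u=(u_1,u_2)\in\mathbb R^2$. Define matrices $E$ and $G$ by giving the components of $Eu-G\xi$:
$$\begin{aligned}
p_j:&\quad (-1)^iu_2-u_1-r_j-\lambda p_j-\delta_{jh}\mathbf 1^To\qquad(j\in I_i),\\
r:&\quad \gamma Wp-\lambda r,\\
o:&\quad Qo+p_h\mathbf 1.
\end{aligned}\tag{10}$$
The terms involving $o$ are skew-symmetric, so
$$\xi^TG\xi=\lambda(|p|^2+|r|^2)+p^Tr-\gamma r^TWp.$$
Also $\xi^TEu$ involves only $p$ and $u$, and does not depend on $\lambda$. For all large $\lambda$, the quadratic form
$$\xi^T(G\xi-Eu)+\tfrac\lambda2u_1^2+\lambda u_2^2\tag{11}$$
is therefore positive semidefinite. Fix such a $\lambda>0$ of the form $(l^2-1)/(2l)$ with $l$ an integer. Then $\mu=\sqrt{\lambda^2+1}$ is rational.

For $(\beta,\rho,\psi)\in\mathcal U$, set
$$u_1(t)=\beta e^{-\lambda t},\qquad u_2(t)=\rho e^{-\lambda t}\sin(t-\psi).\tag{12}$$
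Let $d_1=\mathbf 1$, and let $d_2$ be the unit vector of the coordinate $p_\tau$. Call a pair of continuous functions $g_1,g_2\ge0$ *admissible for $n$* if
$$g_1=0\text{ on }[\tfrac34,\infty),\qquad g_2\ge2\text{ on }[0,(2n-1)\pi],\qquad g_2=0\text{ on }[2n\pi,\infty).$$

**Lemma 12.** *For each $n\geq 1$ and $(\beta,\rho,\psi)\in\mathcal U$ there is a non-negative curve $\xi^*=(p,r,o)$ with the following properties.*

*(a) $\xi^*=0$ on $[0,\frac34]$, and $p_\tau=0$ on $[0,2n\pi]$.*

*(b) For every admissible pair, $\xi^*$ solves $\dot\xi=[Eu-G\xi-g_1d_1-g_2d_2]^+_\xi$.*

*(c) $|p|+|r|\le C_0(1+t)e^{-\lambda t}$ and $|o|\le C_0$, with $C_0$ independent of $n,\beta,\rho,\psi$.*

*(d) If $n\notin\mathcal H$, then $o\equiv0$. If $n\in\mathcal H$, then $o$ approaches a non-constant $2\pi$-periodic function.*

*Proof.* Put $\hat p=e^{\lambda t}p$ and $\hat r=e^{\lambda t}r$. This change of variables removes the terms $-\lambda p$ and $-\lambda r$. Call $[k\pi,(k+1)\pi]$ phase $k$, and write $t=k\pi+s$ there.

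**Step 1: The registers.** Using the run (8), define
$$\hat p_j(t)=\chi^k_j\mathsf P(s)\quad(j\ne h),\qquad
\hat r(t)=\gamma\max\Big(0,\ \alpha R^k+W\chi^k\int_0^s\mathsf P\Big).\tag{13}$$
These functions are continuous, by (8) and $\mathsf P(\pi)=0$. Column $h$ of $W$ is zero, so the input of $\hat r$ is $\gamma W\chi^k\mathsf P(s)$. Each of its components has constant sign within a phase. Thus $\hat r$ solves its projected equation, if we ignore the terms $g_i$ for the moment.

Next consider $\hat p_j$ with $j\neq h$. If $j\notin I_{k\bmod2}$, its input is at most $\kappa(s+\pi)<0$, so it stays zero. If $j\in I_{k\bmod2}$, then $\hat r_j=\gamma\alpha R^k_j$ throughout the phase, and the input is $\kappa(s)-\gamma\alpha R^k_j$. This is non-positive if $R^k_j\ge1$, and it produces the pulse $\mathsf P$ if $R^k_j=0$.

The term $g_2$ acts only on $p_\tau$. In even phases $k<2n$ we have $g_2\ge2\ge e^{-\lambda t}\kappa$, so it suppresses the pulse. In odd phases it only lowers a negative input, and in phases $k\ge2n$ it vanishes. This is exactly the exception in the definition of $\chi^k_\tau$.

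**Step 2: The oscillator.** With $r_h$ given by (13), let $(p_h,o)$ be the solution starting at zero of
$$\dot p_h=[e^{-\lambda t}\kappa(t-\pi)-r_h-\lambda p_h-\mathbf 1^To]^+_{p_h},\qquad \dot o=[Qo+p_h\mathbf 1]^+_o.$$
This is a forced monotone system, so the solution exists. Since $\mathbf 1^To\ge0$, formula (3) and the argument of Step 1 give
$$0\le\hat p_h(t)\le\chi^k_h\mathsf P(s),\tag{14}$$
and the upper bound is attained if $o\equiv0$. Furthermore
$$o(t)=\int_0^te^{(t-t')Q}\mathbf 1\,p_h(t')\,dt'.\tag{15}$$
Indeed, the right side is non-negative by (9), so it solves the projected equation for $o$, whose solution is unique.

**Step 3: Verification.** Property (a) follows from (13)–(15). On $[0,\frac34]$ all coordinates are zero and all inputs are non-positive, so subtracting $g_1d_1$ has no effect. Afterwards $g_1=0$. This proves (b). Property (c) follows from $\mathsf P\le2\pi$, the at most linear growth of $R^k$, and (14), (15).

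If $n\notin\mathcal H$, then $h$ never fires, so $p_h\equiv0$ and $o\equiv0$.

Let $n\in\mathcal H$. Then $p_h\not\equiv0$. Otherwise $o\equiv0$, and equality in (14) would contradict the firing of $h$. By (14), $p_h$ vanishes in even phases. Hence
$$\int_0^\infty p_h(t)\sin t\,dt<0.$$
By (15), $o(t)-e^{tQ}o_\infty\to0$, where $o_\infty=\int_0^\infty e^{-tQ}\mathbf 1\,p_h(t)\,dt$. The component of $o_\infty$ orthogonal to $\mathbf a$ has length
$$\frac{\sqrt2}3\,\Big|\int_0^\infty e^{-it}p_h(t)\,dt\Big|>0.$$
This proves (d). ∎

### D. The quadratic program

*Proof of Theorem 2.* By Lemma 12(c), we can fix an integer $L\ge8$ such that $\mathbf 1^T\xi^*(t)\le L$ for all $t$, all $n$ and all parameters in $\mathcal U$.

**Step 1: The Lagrangian.** Take primal variables $(\xi,u,g_1,g_2)$ and dual variables $(\eta,w,g_1',g_2')$, where $\eta$ has the dimension of $\xi$ and $w$ is a scalar. For now $u$ and $w$ are free, and all other variables are non-negative. Define
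$$\begin{aligned}\varphi={}&(\eta-\xi)^T(G\xi-Eu)-\tfrac\lambda2u_1^2-\lambda u_2^2+\mu wu_2\\&+\sum_{i=1}^2\big(g_i(d_i^T\eta-L)+g_i'(L-d_i^T\xi)\big).\end{aligned}$$
By (11), $\varphi$ is concave in the primal variables. It is affine in the dual variables, with coefficients that are affine in the primal ones. So it is the Lagrangian of a rational concave quadratic program with linear constraints. Its subgradient method is
$$\begin{aligned}
\dot\xi&=[Eu-G\xi+G^T(\eta-\xi)-g_1'd_1-g_2'd_2]^+_\xi,\\
\dot\eta&=[Eu-G\xi-g_1d_1-g_2d_2]^+_\eta,\\
\dot g_i&=[d_i^T\eta-L]^+_{g_i},\qquad \dot g_i'=[d_i^T\xi-L]^+_{g_i'},\\
\dot u&=(-\lambda u_1,\ -2\lambda u_2+\mu w)-E^T(\eta-\xi),\qquad \dot w=-\mu u_2.
\end{aligned}\tag{16}$$
The origin is an equilibrium. While $\xi=\eta$, the last line gives
$$\dot u_1=-\lambda u_1,\qquad \ddot u_2+2\lambda\dot u_2+(\lambda^2+1)u_2=0,$$
whose solutions have the form (12).

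**Step 2: The initial conditions.** Let $m_n=\lceil(2n-1)\pi\rceil+1$, so that
$$(2n-1)\pi+1\le m_n<2n\pi-1.$$
Let $z_n$ be the rational point
$$\xi=\eta=0,\quad u=(4,0),\quad w=5/\mu,\quad g_1=g_1'=L/2,\quad g_2=g_2'=Lm_n.$$
On $[0,\frac14]$, the trajectory from $z_n$ has $\xi=\eta=0$, and its variables $g_i,g_i'$ decrease at rate $L$. Its component $u$ is (12) with parameters $(4,5,0)$, so $Eu\le0$ on this interval.

**Step 3: Exact reset.** Let $|z(0)-z_n|\le\varepsilon\le\frac14$. The trajectory $z(t)$ stays within $\varepsilon$ of the one just described. On $[0,\frac14]$ it therefore has $g_1,g_1'\ge L/4-\varepsilon$, while $g_2,g_2'\ge0$. Every input in the first two lines of (16) is then at most $-L/4+C_1\varepsilon$, where $C_1$ depends only on $E$ and $G$.

Choose $\varepsilon\le1/C_1$. These inputs are then at most $-1$, and the coordinates of $\xi$ and $\eta$ start at values at most $\frac14$. Consequently
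$$\xi(\tfrac14)=\eta(\tfrac14)=0.$$
Reduce $\varepsilon$, independently of $n$, so that the solution (12) determined by $(u,w)(\frac14)$ has its parameters in $\mathcal U$.

**Step 4: The rest of the trajectory.** Take $\xi^*$ from Lemma 12 with these parameters. We claim that, for $t\ge\frac14$, the trajectory is given by $\xi=\eta=\xi^*$, by (12) with the corresponding $w$, and by
$$g_i(t)=\max\big(0,\ g_i(\tfrac14)-L(t-\tfrac14)\big),$$
with the same formula for $g_i'$.

The functions $g_1,g_1'$ reach zero by time $\frac12+\varepsilon/L<\frac34$. The functions $g_2,g_2'$ are at least $L-\varepsilon\ge2$ until time $(2n-1)\pi$, and reach zero before $2n\pi$. Both pairs are thus admissible, and Lemma 12(b) gives the first two lines of (16).

While $g_i$ or $g_i'$ is positive, $d_i^T\xi^*=0$ by Lemma 12(a). At all times $d_i^T\xi^*\le L$. This gives the third line. The last line holds because $\xi=\eta$. The claim follows from uniqueness.

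By Lemma 12(c), all variables other than the two copies of $o$ tend to zero exponentially. Lemma 12(d) now gives (i) and (ii), with $\bar z=0$. The periodic limit is itself a trajectory, by continuous dependence on initial conditions.

**Step 5: The orthant.** Along all these trajectories, $|u_1|,|u_2|,|w|<L'$ for one integer $L'$. Imposing $u_1,u_2,w\ge-L'$ changes neither the trajectories nor the equilibrium at the origin. Translating these three variables by $L'$ makes $K$ the non-negative orthant and puts $\varphi$ in the form (4). ∎

### E. Global convergence

We use the notation (6). The space $\mathcal L$ is $J$-invariant. The restriction of $J$ to $\mathcal L$ is skew-symmetric, since $v^TJv=v^TMv=0$ there. Define
$$\mathcal P=\{v\in\mathcal L:\bar z+v\in K,\ f(\bar z)+Mv-Jv\in N_K(\bar z)\},$$
$$\mathcal O=\{v\in\mathcal L:e^{tJ}v\in\mathcal P\text{ for all }t\in\mathbb R\}.$$

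**Lemma 13.** *Let $\varphi$ be quadratic and concave-convex and $K$ polyhedral, with real data.*

*(a) For any $\bar z\in\bar{\mathcal S}$, the set $\mathcal O$ is a convex neighbourhood of $0$ in $\mathcal L$, and $\bar z+e^{tJ}v$ is a trajectory for every $v\in\mathcal O$.*

*(b) If $\bar z\in\operatorname{relint}\bar{\mathcal S}$, every trajectory in $\Omega$ has this form.*

*Proof.* The cone $N_K(\bar z)$ is orthogonal to $V$. By the definition of the normal cone,
$$N_K(\bar z)=N_K(\bar z+v)\cap V^\perp\quad\text{whenever }v\in V,\ \bar z+v\in K.\tag{17}$$

(a) Convexity is clear, and the stated curves satisfy (2) by (17). It remains to show that $\mathcal O$ contains a neighbourhood of $0$.

For small $v\in V$ we have $\bar z+v\in K$. Choose finitely many generators of the cone $T$. A generator in $\mathcal C$ is orthogonal to both $f(\bar z)$ and $Mv-Jv$. Every other generator has a negative inner product with $f(\bar z)$, and so also with $f(\bar z)+Mv-Jv$ when $v$ is small. Thus $\mathcal P$ contains a ball of $\mathcal L$ centred at $0$. This ball is invariant under $e^{tJ}$, so it lies in $\mathcal O$.

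(b) Let $z(t)=\bar z+v(t)$ be a trajectory in $\Omega$. By Theorem 1, $v(t)\in V$, $\dot v=P_VMv$, and $|v|$ is constant. Hence $v^TDv=0$, so $Dv=0$. As a solution of a linear ODE that is bounded on $\mathbb R$, $v$ is a trigonometric polynomial. Let $v_0$ be its mean.

The vector $\nu(t)=f(z(t))-\dot z(t)$ is orthogonal to $V$. By (2), (17) and continuity, it lies in $N_K(\bar z)$ for all $t$. Taking means gives $f(\bar z+v_0)\in N_K(\bar z)$ and $\bar z+v_0\in F$. So $\bar z+v_0$ is a saddle point, by (17).

For small $\theta>0$, the point $\bar z-\theta v_0$ then lies in $\bar{\mathcal S}\cap\operatorname{relint}F$, where the normal cone equals $N_K(\bar z)$. For $\zeta\in\mathcal C$ this gives
$$0\ge\zeta^Tf(\bar z-\theta v_0)=-\theta\,\zeta^TMv_0.$$
The trigonometric polynomial $\zeta^T\nu(t)$ is non-positive and has mean $\zeta^TMv_0\ge0$, so it vanishes identically. Therefore $P_Y\nu=0$, which says that $\dot v=Jv$. All derivatives of $v$ lie in $V\cap\ker D$, so $v(t)\in\mathcal L$. Finally $v(t)\in\mathcal P$, since $\nu(t)\in N_K(\bar z)$. ∎

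*Proof of Theorem 6.* If $J\mathcal L=\{0\}$, all trajectories in $\Omega$ are constant by Lemma 13(b), and Theorem 1 gives global convergence. Otherwise Lemma 13(a) gives a non-constant quasi-periodic trajectory, which does not converge.

For the algorithm, write $K=\{z:Bz\le b\}$. Consider the convex quadratic program
$$\min\{\,b^T\eta-q^Tz+\tfrac12z^TDz:\ Bz\le b,\ \eta\ge0,\ Mz+q=B^T\eta\,\}.\tag{18}$$
On its feasible set the objective equals $\eta^T(b-Bz)\ge0$. Its optimal set therefore projects onto $\bar{\mathcal S}$.

An exact rational optimum $(z^*,\eta^*)$ can be found in polynomial time [20]. The optimal set consists of the feasible points with
$$Dz=Dz^*,\qquad b^T\eta-q^Tz=b^T\eta^*-q^Tz^*.$$
Linear programming finds the affine hull and a relative interior point of a rational polyhedron in polynomial time [21]. Projecting such a point gives a rational $\bar z\in\operatorname{relint}\bar{\mathcal S}$, and the same procedure gives $Y$.

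By the Cayley–Hamilton theorem, only powers $k$ below the dimension are needed in (6). So $\mathcal L$ and $J\mathcal L$ can be computed by rational linear algebra in polynomial time. ∎

*Proof of Proposition 8.* Given integers $s_1,\dots,s_m$, it is NP-complete to decide whether a non-empty subfamily sums to zero. This is subset sum [22] with the negative of the target appended. Take
$$\varphi=-\tfrac12x_2^2-\sum_jy_j(x_1+s_jx_2)\quad\text{on }\mathbb R^2\times\mathbb R^m_+.$$
Every non-empty face contains the saddle point $0$. Its affine hull is $\{y_j=0\text{ for }j\notin S\}$ for some index set $S$, and the dynamics there are
$$\dot x_1=-\sum_{j\in S}y_j,\qquad \dot x_2=-x_2-\sum_{j\in S}s_jy_j,\qquad \dot y_j=x_1+s_jx_2\quad(j\in S).$$
By Theorem 6, global convergence fails exactly when some non-constant solution has $x_2\equiv0$. For such a solution, differentiating the second equation gives $x_1\sum_{j\in S}s_j=0$. If this sum is non-zero, or $S$ is empty, the solution is constant. If the sum is zero and $k=|S|\ge1$, then $x_1=\sqrt k\cos(\sqrt k\,t)$, $y_j=\sin(\sqrt k\,t)$ is a non-constant solution. The hypothesis thus holds exactly when no non-empty subfamily sums to zero. ∎

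### F. Recognizing non-convergence

*Proof of Corollary 3.* Hardness follows from Theorem 2 with $\mathcal H$ the halting set. For membership in $\Pi^0_1$, compute a rational $\bar z\in\operatorname{relint}\bar{\mathcal S}$ as above. We claim that $z$ fails to converge if and only if there are an integer $t\ge0$ and a rational $v\in\mathcal O$ with
$$|z(t)-\bar z-v|<\operatorname{dist}(\bar z+v,\bar{\mathcal S}).\tag{19}$$

For $v\in\mathcal O$, the trajectory $\bar z+e^{sJ}v$ is recurrent. Its distance to $\bar{\mathcal S}$ is non-increasing, and is therefore constant. Since trajectories do not move apart, (19) keeps $z$ a positive distance from $\bar{\mathcal S}$ after time $t$.

Conversely, suppose $z$ does not converge. By Theorem 1 and Lemma 13(b), it approaches such a trajectory at a positive distance from $\bar{\mathcal S}$. Rational points are dense in $\mathcal O$, because it is convex with non-empty interior in the rational subspace $\mathcal L$. So (19) holds for some $t$ and $v$.

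It remains to recognize these certificates. Membership of a rational $v$ in $\mathcal O$ is decidable by a standard argument (compare [23]). The frequencies of $J|_{\mathcal L}$ are algebraic. We can therefore compute rationally independent numbers of which they are integer combinations, and write $e^{tJ}v$ as a trigonometric polynomial with algebraic coefficients in the corresponding angles. By Kronecker's theorem these angles are dense in a torus. As $\mathcal P$ is a closed polyhedron, membership in $\mathcal O$ is then a sentence in the decidable theory of real closed fields.

The right side of (19) is computable by convex quadratic programming. The point $z(t)$ is computable to any accuracy, because $k$ implicit Euler steps for (2) have error at most $2t|f(z(0))|/\sqrt k$ [24]. Each step is a rational monotone affine variational inequality, solvable as in (18). Hence the strict inequality (19) can be confirmed whenever it is true. Running these checks in parallel over all $(t,v)$ recognizes non-convergence. ∎

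## Appendix B. Proofs of the results in Section V

For a saddle point $\bar z=(\bar x,\bar y)$ of (7), let $R$ and $S$ be the supports of $\bar x$ and $\bar y$. Let $R^+\supseteq R$ be the routes whose price $(A^T\bar y)_j$ equals the marginal utility of their source. Let $S^+\supseteq S$ be the saturated links.

Call $\bar z$ *resonant* if there is a non-constant curve $(u(t),v(t))$, with $u$ supported in $R$ and $v$ in $S$, such that
$$Hu=0,\qquad \dot u_j=-(A^Tv)_j\ \ (j\in R^+),\qquad \dot v_k=(Au)_k\ \ (k\in S^+).\tag{20}$$

**Lemma 14.** *The system (7) fails to be globally convergent if and only if some saddle point is resonant. Resonance can be checked in polynomial time from $A,H,R,S,R^+,S^+$.*

*Proof.* Fix a saddle point $\bar z$ and put $\bar X=H\bar x$. Form a second system by replacing $U_i(X)$ with
$$U_i'(\bar X_i)X-\tfrac12(X-\bar X_i)^2.$$
The two vector fields agree on $\{Hx=\bar X\}$. In either system, writing $X=Hx$,
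$$\tfrac{d}{dt}\tfrac12|z-\bar z|^2\le\sum_i\big(U_i'(X_i)-U_i'(\bar X_i)\big)(X_i-\bar X_i).$$
By strict concavity, a trajectory at constant distance from $\bar z$ stays in $\{Hx=\bar X\}$. The two systems thus have the same saddle points and the same trajectories at constant distance from them. By Theorem 1, one is globally convergent exactly when the other is.

The second system is quadratic. At any of its saddle points, $V$ and $Y$ are the coordinate subspaces given by $(R,S)$ and $(R^+,S^+)$. Moreover $\ker D=\{Hu=0\}$, and $M(u,v)=(-A^Tv,Au)$ on $\ker D$. Resonance is therefore the condition $J\mathcal L\ne\{0\}$, which is checked by linear algebra. The equivalence follows from Lemma 13(a) and Theorem 6. ∎

*Proof of Theorem 9.* **Step 1: Membership in coNP.** Suppose some $C>0$ has a resonant saddle point. Its prices $y$ and marginal utilities $\pi_i$ satisfy the following linear system:

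- $y_k>0$ on $S$, and $y_k=0$ elsewhere;
- $0<\pi_i<w_i$ if source $i$ has a route in $R$, and $\pi_i=w_i$ otherwise;
- $(A^Ty-H^T\pi)_j$ is zero on $R^+$ and positive elsewhere.

This system has a rational solution of polynomial size [21]. Define $x$ by dividing $w_i/\pi_i-1$ equally among the routes of source $i$ in $R$. Set $C'_k=(Ax)_k$ on $S^+$, and $C'_k=(Ax)_k+1$ elsewhere.

Every link of $S^+$ is used by a route in $R$, because $C>0$. Hence $C'>0$. The point $(x,y)$ is a saddle point for $C'$ with the same four index sets, so it is resonant. By Lemma 14, $(C',x,y)$ is a certificate that can be checked in polynomial time.

**Step 2: The network.** Let non-empty sets $c_1,\dots,c_m$ have union $\{1,\dots,N\}$, with $m\geq1$. It is NP-complete to decide whether some set $Z$ meets every $c_l$ in exactly one element. This is exact cover [22] with the roles of sets and elements exchanged.

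Source $0$ has weight $1$ and two routes that share only their endpoints. Route $1$ consists of links $a_0,\dots,a_{N+1}$, and route $2$ of links $b_1,\dots,b_N$.

For each $c_l$ add a source of weight $2$ with one route. This route traverses $a_1$ and then the links $b_i$, $i\in c_l$, in increasing order. Where necessary, consecutive links are joined by new links used by that route alone. All routes are simple paths.

**Step 3: A solution gives resonance.** Let $Z$ be a solution and $k=|Z|\ge1$. Put
$$S=\{a_1,\dots,a_k\}\cup\{b_i:i\in Z\}.$$
Give each link in $S$ the price $1/(2k)$, and all other links the price zero. Give routes $1$ and $2$ the flow $\frac12$, and every other route the flow $2k-1$. Set each capacity equal to the load on $S$, and to the load plus one elsewhere.

Routes $1$ and $2$ have price $\frac12=U_0'(1)$. Every other route has price $1/k$, which equals its marginal utility. This is therefore a saddle point, with every route in $R$ and $S^+=S$.

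Let $u_1=-u_2=\sqrt k\cos(\sqrt k\,t)$. Let $v$ equal $\sin(\sqrt k\,t)$ on $a_1,\dots,a_k$, and $-\sin(\sqrt k\,t)$ on the links $b_i$ with $i\in Z$. Set all other entries to zero. On each added route, the entries of $v$ on $a_1$ and on its one link $b_i$ with $i\in Z$ cancel. So (20) holds, and the saddle point is resonant.

**Step 4: Resonance gives a solution.** Suppose some $C>0$ has a resonant saddle point. Since $Hu=0$, we have $u_1=-u_2=\theta(t)$, and all other entries of $u$ vanish. If $\theta\equiv0$, then $v$ is constant by (20). Thus $\theta\not\equiv0$, and routes $1$ and $2$ are in $R$. Both have price $U_0'(\bar X_0)\in(0,1)$.

Every added route is also in $R$. If one had zero flow, its private links would be unsaturated and would have price zero. Its price would then be at most the sum of the prices of routes $1$ and $2$, which is less than $2$. This is impossible at a saddle point, because its marginal utility at zero is $2$.

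Let $Z=\{i:b_i\in S\}$. This set is non-empty, since route $2$ has a positive price. By (20), $\dot v$ equals $\theta$ on the links of route $1$ in $S$, equals $-\theta$ on the links of route $2$ in $S$, and vanishes elsewhere. Differentiating the equation of the route for $c_l$ gives
$$\theta(t)\,\big(|S\cap\{a_1\}|-|Z\cap c_l|\big)=0.$$
Hence $|Z\cap c_l|=|S\cap\{a_1\}|$ for every $l$. The set $Z$ meets at least one $c_l$, so this common value is $1$, and $Z$ is a solution.

By Lemma 14, the network is globally convergent for all positive capacities exactly when the exact cover instance has no solution. ∎
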